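\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\tr}[1]{{}^{t}\!#1}

\title{Amplitude of the exact controls with least total variation\\
for a linear mechanical system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Destuynder and Liberge include the total variation, with a weight $\gamma$, in the cost of an exact control of a linear mechanical system. They observe numerically that the control looks bang-bang when $\gamma$ is large. We ask how far this is true, and compare its amplitude as $\gamma\to\infty$ with that of the bang-bang control, which is the least possible. For every controllable system with $N$ degrees of freedom and one control, the worst ratio over all data is $\frac2\pi\log N+O(1)$, provided that $\rho T\le c_0N$. Here $T$ is the control time, $\rho$ is the spectral radius of the system, and the constants are absolute. Neither restriction can be dropped: the ratio can be of order $\rho T$ when $\rho T$ exceeds a large multiple of $N$, and at least of order $N^{1/3}$ with two controls. For any number of controls, no external load and a fixed initial state outside a proper subspace, the limit controls and the bang-bang control have the same profile as $T\to0$.
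\end{abstract}

\section{Introduction}
Ph.~Destuynder and E.~Liberge \cite{DL} bring a linear mechanical system to rest with a control whose cost contains its total variation, multiplied by a weight $\gamma$. Their purpose is to spare the actuators. In their tests, on a chain of masses and on a flying boat, they notice that for large $\gamma$ the control resembles the bang-bang control obtained with a short control time and prescribed bounds. Yet their problem contains no bound on the control. This suggests a question: \emph{does the reduction of the variations also give a nearly minimal amplitude?}

The answer has two parts.
\begin{enumerate}
\item For an unloaded system and a fixed initial state outside a proper subspace, the resemblance becomes exact when $\gamma\to\infty$ and then $T\to0$ (Theorem~\ref{th:short}).
\item For the worst data there is a logarithmic loss. With one control and $\rho T\le c_0N$, the loss factor is $\frac2\pi\log N+O(1)$ for \emph{every} controllable system, whatever its masses, stiffnesses and dampings (Theorem~\ref{th:main}). This is the main result.
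\end{enumerate}

The closest earlier work is that of C.~Y.~Kaya \cite{Kaya}. He solves the case of the double integrator, with free end values of the control, and finds a limit with one switching at $T/2$. Costs on the variation are treated numerically in \cite{LLT} and used against chattering in \cite{CGPT}. The piecewise constant structure that they produce is studied in \cite{EK}. D.~B.~Silin \cite{Silin} considers the opposite problem, the variation of a time-optimal control. We know of no earlier comparison of the two amplitudes. Counting the switchings of the bang-bang control only gives a factor $O(N+\rho T)$.

The number $\frac2\pi\log N$ is familiar as the Lebesgue constant of interpolation at Chebyshev points \cite{Rivlin}, and our lower bound has this origin. The upper bound meets two difficulties. First, the control depends nonlinearly on the data, and its jumps can be anywhere. We use test functions built from the dual solution, which show that a large jump forces the control to be locally a square wave. Second, the adjoint states are exponential sums, and they are far from polynomials when $\rho T$ is of order $N$. The inequalities of T.~Erd\'elyi \cite{Erdelyi} and R.~Zhang \cite{Zhang} compare such sums with polynomials up to a constant factor in the degree, whereas we need the exact degree. We obtain it by a change of time.

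Section~2 sets up the model and Section~3 contains the two theorems. Sections~4 and~5 give examples showing that the hypotheses of the main result are needed. The change of time is constructed in the Appendix.

\section{The mechanical model and its exact controls}
As in \cite{DL}, the state $X(t)\in\R^N$ and the control $u(t)\in\R^p$, $p\le N$, satisfy
\[
\mathcal M\ddot X+\mathcal C\dot X+\mathcal KX=\mathcal F+\mathcal Bu,\qquad X(0)=X_0,\quad\dot X(0)=X_1 .
\]
The matrix $\mathcal M$ is symmetric positive definite, and $\mathcal C,\mathcal K,\mathcal B$ are arbitrary real matrices. With $n=2N$ and $Z=(X,\dot X)\in\R^n$ we write the model as $\dot Z=AZ+Bu+F$. The pair $(A,B)$ is always assumed controllable, and $\rho$ is the spectral radius of $A$. A control is \emph{exact} if $Z(T)=0$, that is,
\begin{equation}\label{exact}
\int_0^Te^{-tA}Bu(t)\,dt=x,\qquad x=-Z(0)-\int_0^Te^{-tA}F(t)\,dt .
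\end{equation}
We call $x\in\R^n$ the \emph{datum} and assume $x\ne0$.

Controls are extended by zero outside $[0,T]$. The total variation $\TV(u)$ is the mass of the measure $du$ for the Euclidean norm, including the jumps at $0$ and $T$. Thus $2\|u\|_\infty\le\TV(u)$. We write $\mathcal P_k$ for the polynomials of degree at most $k$. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants, which may change from line to line.

\begin{remark}\label{rem:cascade}
Any real monic polynomial of degree $2N$ is the characteristic polynomial of such a system with $p=1$. Factor it as $\prod_j(\lambda^2+c_j\lambda+k_j)$ and take $\ddot y_j+c_j\dot y_j+k_jy_j=y_{j-1}$ for $1\le j\le N$, with $y_0=u$. This is equivalent to one equation of order $2N$ for $y_N$ with right-hand side $u$, so it is controllable.\hfill$\Box$
\end{remark}

\section{The amplitude problem}
We first identify the limit $\gamma\to\infty$. Then we consider a fixed datum with a short control time, and finally the worst datum.

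\subsection{Three exact controls}
Fix $\alpha\ge0$ and $\beta>0$. The control $u^\gamma$ of \cite{DL} is the exact control in $[H^1_0(]0,T[)]^p$ which minimizes
\[
\int_0^T\alpha|u|^2+\beta|\dot u|^2+2\gamma|\dot u| .
\]
The two other controls are described by the classical duality for moment problems, which is an application of the Hahn--Banach theorem (see L.~W.~Neustadt \cite{Neustadt}). Set
\[
f_\phi(t)=\tr{B}\,\exp(-t\;\tr{A})\phi,\qquad V=\{f_\phi:\phi\in\R^n\},\qquad W=\{q:\dot q\in V\}.
\]
The least amplitude of an exact control is
\begin{equation}\label{m}
m=\max_{\phi\ne0}\frac{(x,\phi)}{\|f_\phi\|_{L^1}} .
\end{equation}
It is attained only by the \emph{bang-bang control} $v=mf_\phi/|f_\phi|$, where $\phi$ is a maximizer.

Two controls of bounded variation have the same datum if and only if their derivatives act in the same way on $W$. Since $W$ contains the constants, every measure on $[0,T]$ with this action is the derivative of such a control. Hence exact controls \emph{of least variation} exist, and they are characterized by
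\begin{equation}\label{cert}
du=q\,|du|\quad\text{for some }q\in W\text{ with }|q|\le1\text{ on }[0,T].
\end{equation}
The same $q$ then serves for every control of least variation with that datum.

\begin{lemma}\label{lem:limit}
(i) If $u_j\to u$ in $L^1$ and $\TV(u_j)\to\TV(u)<\infty$, then $\|u_j\|_\infty\to\|u\|_\infty$.

(ii) Every sequence $\gamma\to\infty$ has a subsequence along which $u^\gamma$ converges in this sense to a control of least variation.
\end{lemma}
\begin{proof}
(i) The amplitude is lower semicontinuous. Conversely, take right-continuous representatives and suppose that, along a subsequence, $u_j\to u$ almost everywhere, $t_j\to t$ and $u_j(t_j)\to y$. Split the variation at $a<t_j<b$, pass to the limit, and let $a\uparrow t$ and $b\downarrow t$ through points of convergence. This gives
\[
|y-u(t-)|+|u(t+)-y|\le|u(t+)-u(t-)| .
\]
So $y$ lies on the segment $[u(t-),u(t+)]$, and $|y|\le\|u\|_\infty$.

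(ii) Let $u$ have least variation. By contracting its support and mollifying, we approximate it in $L^1$ by functions of $C_c^\infty(]0,T[)$ with no larger variation. By controllability, these can be made exact by corrections tending to zero in a fixed finite-dimensional subspace of $C_c^\infty(]0,T[)$. Comparing their cost with that of $u^\gamma$ gives $\limsup\TV(u^\gamma)\le\TV(u)$. Helly's theorem and lower semicontinuity conclude the proof.
\end{proof}

\begin{definition}
The \emph{overshoot} of the system at time $T$ is
\[
\mathcal R(T)=\sup_{x\ne0}\ \limsup_{\gamma\to\infty}\frac{\|u^\gamma\|_\infty}{m}\ \ge1 .
\]
\end{definition}
By Lemma~\ref{lem:limit}, a bound on $\|u\|_\infty/m$ for all controls of least variation is an upper bound for $\mathcal R(T)$. A datum whose control of least variation is unique gives a lower bound. Bounds obtained in this way do not depend on $\alpha$ and $\beta$.

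\subsection{Asymptotic analysis for a short control time}
Let $k\ge2$ be the least integer such that $[B,\dots,A^{k-1}B]$ has rank $n$. For $s=\sin^2(\theta/2)$, $0\le\theta\le\pi$, put $Q(s)=\cos k\theta$ and $\chi(s)=\sgn\sin k\theta$. Then $Q$ is a polynomial of degree $k$, and
\begin{equation}\label{cheb}
\chi=-\sgn Q',\qquad d\chi=Q\,|d\chi|,\qquad\chi\perp\mathcal P_{k-2}\ \text{ in }L^2(]0,1[).
\end{equation}
The last relation is the classical one behind the theorem of Korkine and Zolotarev \cite{DeVL}. The first two say that $\chi$ satisfies both optimality conditions at once, and this explains the observation of \cite{DL}. The scaling used below is that of T.~I.~Seidman and J.~Yong \cite{SY}.

\begin{theorem}\label{th:short}
Let $p$ be arbitrary and $\mathcal F=0$. Fix $Z(0)$ outside the range of $[B,\dots,A^{k-2}B]$. Let $u_T$ be any control of least variation and $v_T$ the bang-bang control. There is $\xi\in\R^p\setminus\{0\}$ such that, as $T\to0$,
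\[
T^ku_T(T\,\cdot)\to\xi\chi\quad\text{and}\quad T^kv_T(T\,\cdot)\to\xi\chi\quad\text{in }L^1(]0,1[),\qquad
\frac{\|u_T\|_\infty}{\|v_T\|_\infty}\to1 .
\]
\end{theorem}
\begin{proof}
Put $L_j=\tr{B}(-\tr{A})^j/j!$ and $E_j=\bigcap_{i<j}\ker L_i$. Then $E_0=\R^n$, $E_k=\{0\}$, and $x$ is not orthogonal to $E_{k-1}$. Form a basis of $\R^n$ from bases of complements of $E_{j+1}$ in $E_j$. For $w(s)=T^ku(Ts)$ and a basis vector $\phi$ of level $j$, condition \eqref{exact} reads
\[
\int_0^1\big(w(s),T^{-j}f_\phi(Ts)\big)\,ds=T^{k-1-j}(x,\phi).
\]
The test functions converge uniformly to the linearly independent functions $s^jL_j\phi$. The right-hand sides tend to $0$, except those of level $k-1$.

There is a nonzero $y\in L_{k-1}E_{k-1}$ with $(y,L_{k-1}\phi)=(x,\phi)$ on $E_{k-1}$. By \eqref{cheb}, $\xi\chi$ satisfies the limit constraints for a suitable multiple $\xi$ of $y$. Since $\tr{A}E_{j+1}\subset E_j$, the spaces $L_jE_j$ decrease, so the limit test space contains $\xi\mathcal P_{k-1}$. The test function $\xi Q'$ shows that $\xi\chi$ is the only solution of least amplitude. Condition \eqref{cert} with $q=Q\xi/|\xi|$ shows that it has least variation. The derivative of any solution of least variation is then parallel to $\xi$ and carried by the $k+1$ extremal points of $Q$. It is determined by its action on $\xi\mathcal P_k$, so this solution is unique too.

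By linear independence, a smooth correction tending to zero in $C^1$ makes $\xi\chi$ exact for small $T$. So the upper limits of the two rescaled minima are at most $|\xi|$ and $\TV(\xi\chi)$. By compactness and uniqueness, the rescaled $u_T$ converge as in Lemma~\ref{lem:limit}(i), and their amplitudes tend to $|\xi|$. The rescaled $v_T$ converge weakly in $L^2$, with amplitudes tending to $|\xi|$. Since $|\xi\chi|=|\xi|$ almost everywhere, they converge strongly.
\end{proof}

\begin{remark}
If $p=N$ and $\mathcal B$ is invertible, then $k=2$ and the hypothesis is $X_0\ne0$. It cannot be omitted. Take $\ddot X=u$, $X_0=0$, $X_1=1$, as in \cite{Kaya}. The control of least variation equals $-3/T$ and $1/T$ on the two halves of $[0,T]$, whereas $m=(1+\sqrt2)/T$.\hfill$\Box$
\end{remark}

\subsection{The worst datum for a system with one control}
\begin{theorem}\label{th:main}
There are absolute constants $c_0,C>0$ such that every controllable system with $p=1$ has the following properties.

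(i) If $\rho T\le c_0N$, then
\[
\Big|\mathcal R(T)-\frac2\pi\log N\Big|\le C .
\]
Moreover every control of least variation then satisfies $\|u\|_\infty\le(\frac2\pi\log N+C)\,m$.

(ii) For every $T>0$, one has $\mathcal R(T)\le6N+2\rho T$.
\end{theorem}

In a uniform chain of $N$ masses and springs, a wave needs a time of order $N/\rho$ to cross the chain. So (i) covers a fixed fraction of this time.

For $p=1$, controllability implies that $V$ is the space of real solutions of the scalar differential equation whose characteristic roots are the eigenvalues of $-A$. The space $W$ has dimension $n+1$ and the additional root $0$. R.~Tijdeman \cite{Tijdeman} proved that a nonzero solution of such an equation of order $n$, with roots of modulus at most $\rho$, has at most $3(n-1)+4r\rho$ zeros in a disc of radius $r$. Hence, if $u$ has least variation,
\begin{equation}\label{crude}
2\|u\|_\infty\le\TV(u)\le\TV(v)\le2m(3n+2\rho T).
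\end{equation}
This proves (ii), and also (i) for bounded $N$. From now on $n$ is large and $c_0\le1$.

\subsubsection{A change of time}
The following statement is proved in the Appendix. Fourier coefficients are denoted by $\hat q_k$.

\begin{theorem}\label{th:time}
For every $\eta\in\,]0,1[$ there is $c(\eta)>0$ with the following property. If $p=1$ and $\rho T\le c(\eta)n$, there is an increasing homeomorphism $\theta\mapsto t$ from $[0,\pi]$ onto $[0,T]$ such that, when the elements of $W$ are regarded as even $2\pi$-periodic functions of $\theta$:
\begin{enumerate}
\item[(a)] $|\hat q_k|\le Ce^{2(n-|k|)}\|q\|_\infty$ for all $q\in W$ and $k\in\mathbb Z$;
\item[(b)] for $0\le k\le n$ there is $q_k\in W$ with $\|q_k-\cos k\theta\|_\infty\le\eta\,e^{-2(n-k)}$;
\item[(c)] $\cos n\theta\in W$.
\end{enumerate}
\end{theorem}

Amplitudes, variations and the action of $du$ on $W$ do not depend on the parametrization of time. We therefore work with $\theta$. The absolute constant $\eta$, which determines $c_0$, is fixed in \S\ref{sec:lower}.

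\subsubsection{Preliminary estimates}
Let $u$ have least variation, let $q$ satisfy \eqref{cert}, and normalize $m=1$. Extend $u$ and $v$ to odd $2\pi$-periodic functions, and put $\mu=du$ on the circle. We still have $\mu=q|\mu|$. The function $q$ is analytic by (a). It is not constant, because $\mu\neq0$ has integral zero. So $\mu$ is a finite sum of atoms, located at points where $q=\pm1$ and $q'=0$.

The measure $du-dv$ is even and annihilates $W$, and its mass is at most $Cn$ by \eqref{crude}. By (b), its $k$-th Fourier coefficient is bounded by $Cn\min(1,e^{2(|k|-n)})$. Also $u-v$ has mean zero. Put $[g]=\sup_ke^{|k|-n}|\hat g_k|$. Since $|v|\le1$, Parseval's formula gives
\begin{equation}\label{test}
\Big|\int g\,d\mu\Big|\le\int|g'|+Cn[g],\qquad\Big|\int gu\Big|\le\int|g|+C[g],
\end{equation}
where the integrals are over the circle. If $g$ is holomorphic for $|\Ima\theta|\le1$, then $[g]\le e^{-n}\max_{|\Ima\theta|=1}|g|$.

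By (a), the partial Fourier sum of $q$ of degree $n$ is bounded by $C$. Bernstein's inequalities for this sum, and (a) for the remainder, give
\begin{equation}\label{bern}
|q^{(i)}(\theta)|\le Cn^ie^{n|\Ima\theta|}\qquad(0\le i\le3,\ |\Ima\theta|\le1).
\end{equation}
The sharp constant will come from the following estimate, valid on every interval $I$:
\begin{equation}\label{mean}
\int_I|q''|\le\frac2\pi(n^2+Cn\log n)|I|+Cn .
\end{equation}
To prove it, let $\tilde q$ be the partial sum of degree $d=n+\lceil\log n\rceil$. By (a), $q-\tilde q=O(n^{-2})$ and $q''-\tilde q''=O(1)$. Put $\Lambda=d^2\|\tilde q\|_\infty\le n^2+Cn\log n$. Then $|\tilde q'|\le\Lambda/d$ and $|\tilde q''|\le\Lambda$. The Bernstein--Szeg\H o inequality states that $f'^2+d^2f^2\le d^2\|f\|_\infty^2$ for real trigonometric polynomials of degree at most $d$ \cite{DeVL}. It shows that $\arcsin(\tilde q''/\Lambda)$ is $d$-Lipschitz.

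Consider two consecutive zeros of $\tilde q''$, at distance $\ell$. The integral of $|\tilde q''|$ between them is at most $2\Lambda/d$. If $d\ell\le\pi$, it is also at most $(2\Lambda/d)(1-\cos(d\ell/2))$. In all cases it is at most $\frac2\pi\Lambda\ell$. The two end pieces of $I$ contribute at most $4\Lambda/d$, and \eqref{mean} follows.

Estimates \eqref{test}--\eqref{mean} are invariant under rotations of the circle and under a change of sign. The parity of $u$ and $q$ will not be used again.

\subsubsection{The size of one jump}
\begin{lemma}\label{lem:jump}
Suppose that $\mu$ has an atom $\mu_0>0$ at $\theta=0$, and put $P(y)=q(y/n)$. Then
\begin{gather}
\mu_0\le\frac4\pi\log n+C,\qquad|\mu|\big(\{0<|\theta|\le1/n\}\big)\le C,\label{jump}\\
|(P-\cos)^{(i)}(y)|\le C(1+y^2)/\mu_0\qquad(i=0,1,2,\ y\in\R).\label{stab}
\end{gather}
\end{lemma}
\begin{proof}
We have $q(0)=1$ and $q'(0)=0$. So the functions
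\[
g_1=\frac{q-\cos n\theta}{n^2(1-\cos\theta)},\qquad g_2=-\frac{q'}{2n^2}\cot\frac\theta2
\]
are holomorphic for $|\Ima\theta|\le1$. With $\kappa=1+q''(0)/n^2$ we have $g_1(0)=\kappa$ and $g_2(0)=1-\kappa$. By \eqref{bern}, $[g_1]\le Cn^{-2}$ and $[g_2]\le Cn^{-1}$. For $|\theta|\le1/n$, Taylor's formula gives $|g_1'|+|g_2'|\le Cn$. For $1/n\le|\theta|\le\pi$,
\[
|g_1'|\le\frac C{n\theta^2},\qquad|g_2'|\le\frac{|q''|}{n^2|\theta|}+\frac C{n\theta^2}.
\]
Hence $\int|g_1'|\le C$. Integration by parts and \eqref{mean} give $\int|g_2'|\le\frac4\pi\log n+C$.

The function $g_2$ vanishes at all the other atoms. Since $\mu=q|\mu|$, \eqref{test} yields
\begin{equation}\label{two}
\kappa\mu_0+D\le C,\qquad(1-\kappa)\mu_0\le\frac4\pi\log n+C,
\end{equation}
where
\[
D=\int_{\theta\ne0}\frac{1-q\cos n\theta}{n^2(1-\cos\theta)}\,d|\mu|\ \ge0 .
\]
Adding the two inequalities eliminates $\kappa$ and proves the bound on $\mu_0$.

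Next we use an alternating sum, as in M.~Riesz's proof of Bernstein's inequality. Only the Fourier coefficients whose index is an odd multiple of $n$ contribute to it, so
\[
\sum_{j=0}^{2n-1}(-1)^jg_1(j\pi/n)=O(1/n).
\]
The terms with $j\ne0$ are nonpositive because $|q|\le1$. Therefore
\begin{equation}\label{lattice}
\sum_{j=1}^{2n-1}|g_1(j\pi/n)|=\kappa+O(1/n).
\end{equation}
In particular $\kappa\ge-C/n$, and \eqref{two} gives $D\le C$ and $|\kappa|\mu_0\le C$. The integrand of $D$ is at least $1/2$ for $0<|\theta|\le1/n$. This completes \eqref{jump}.

Finally, $g_1$ is a trigonometric polynomial of degree less than $n$, plus a remainder whose $i$-th derivative is $O(n^{i-2})$ for $i\le2$. Such a polynomial is bounded by the sum of the moduli of its values at the $2n$ points $j\pi/n$. By \eqref{lattice} and Bernstein's inequality,
\[
\|g_1^{(i)}\|_\infty\le Cn^i(|\kappa|+1/n)\le Cn^i/\mu_0\qquad(i=0,1,2).
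\]
Multiplication by $n^2(1-\cos\theta)$ gives \eqref{stab}.
\end{proof}

The lemma applies at every atom. So the $|\mu|$-mass of an arc of length $1/n$ exceeds the modulus of any of its atoms by at most $C$. In particular this mass is $O(\log n)$.

\subsubsection{From the jumps to the amplitude}
It remains to show that the amplitude is at most half of a jump, up to $O(1)$. Fix a smooth even function $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$. For $|\theta|\le\pi$ set
\[
f(\theta)=\frac1{2\pi}\sum_k\varphi(k/n)e^{ik\theta},\qquad K(\theta)=\sgn\theta\int_{|\theta|}^\pi f .
\]
Then $[f]\le C$. Poisson summation gives $|f|\le Cn(1+n|\theta|)^{-6}$, and so $|K|\le C(1+n|\theta|)^{-5}$. The function $K$ is odd, with $K(0\pm)=\pm\frac12$ and $K'=-f$ away from $0$. Integrating by parts and using the second inequality of \eqref{test}, we get for every $a$
\begin{equation}\label{mid}
\frac{u(a+)+u(a-)}2=-\int K(\theta-a)\,d\mu(\theta)+O(1).
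\end{equation}

We may assume that $\|u\|_\infty\ge\frac12\log n$. Let $\theta_*$ be an atom next to which $|u|$ takes its maximum. For $L\ge1$, let $\mu_0$ be the largest modulus of an atom within distance $L/n$ of $\theta_*$. By \eqref{mid} and the bounds on arcs,
\[
\|u\|_\infty\le C(1+\mu_0)+CL^{-4}\log n .
\]
Fix an absolute $L$ for which the last term is at most $\frac14\log n$. Then $\mu_0\ge c\log n$. After a rotation and a change of sign, this atom is at $0$ and is positive.

Let $J=\lfloor(\log n)^{1/3}\rfloor$. By \eqref{stab}, $P$ is $C^2$-close to the cosine for $|y|\le(J+\frac12)\pi$. Its critical points in this interval are therefore points $y_j$, $|j|\le J$, with $y_0=0$ and
\begin{equation}\label{crit}
y_j=j\pi+O(j^2/\mu_0),\qquad P''(y_j)=-(-1)^j+O\big((1+j^2)/\mu_0\big).
\end{equation}
Put $\theta_j=y_j/n$ and $\mu_j=\mu(\{\theta_j\})$. There are no other atoms with $n|\theta|\le(J+\frac12)\pi$. For $j\ne0$ consider
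\[
g=\frac{q'}{2n^2}\Big(\cot\frac{\theta-\theta_j}2-\cot\frac\theta2\Big).
\]
As before, $[g]\le C/n$ and $|g'|\le Cn$. Moreover $|g'|\le C|\theta_j|/\theta^2$ for $2|\theta_j|\le|\theta|\le\pi$. So $\int|g'|\le C|j|$, and \eqref{test} gives $P''(y_j)\mu_j-P''(0)\mu_0=O(|j|)$. With \eqref{crit} this becomes
\begin{equation}\label{square}
\mu_j=(-1)^j\mu_0+O(j^2).
\end{equation}

We also have $K(\theta_j)=K(j\pi/n)+O(j^{-4}/\mu_0)$ for $j\ne0$. Consequently
\[
\int K\,d\mu=\mu_0\sum_{0<|j|\le J}(-1)^jK(j\pi/n)+O(1)+O(J^{-4}\log n)=O(1),
\]
because $K$ is odd and the sum vanishes. By \eqref{mid}, $u(0\pm)=\pm\mu_0/2+O(1)$. The point $\theta_*$ is one of the $\theta_j$ with $|j|\le L$, so \eqref{square} gives $|u(\theta_*\pm)|=\mu_0/2+O(1)$. By \eqref{jump},
\[
\|u\|_\infty\le\frac2\pi\log n+C ,
\]
which is the upper bound in Theorem~\ref{th:main}(i).

\subsubsection{A datum which attains the bound}\label{sec:lower}
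We return to $[0,\pi]$, with controls extended by zero. Choose the datum of the control
\[
w(\theta)=-\sgn\cos\big((n+\tfrac12)\theta\big).
\]
Then $m\le1$. The interior jumps of $w$ are at the odd multiples of $\pi/(2n+1)$. For $0\le k\le n$, a geometric sum gives
\[
a_k:=\int\cos k\theta\,dw=-1+\sum_{l=0}^{2n}(-1)^l\cos\frac{(2l+1)k\pi}{2n+1}=\sec\frac{k\pi}{2n+1}-1 .
\]
A measure $\sigma=\sum_{j=0}^n\sigma_j\delta_{j\pi/n}$ is recovered from its moments by
\begin{equation}\label{dct}
\sigma_j=\frac{2\epsilon_j}n\sum_{k=0}^n\epsilon_k\cos\frac{kj\pi}n\int\cos k\theta\,d\sigma,
\end{equation}
where $\epsilon_0=\epsilon_n=\frac12$ and $\epsilon_j=1$ otherwise. Let $\mu$ now denote the measure on this grid with moments $a_k$.

Put $b_l=a_{n-l}$ for $0\le l\le n$, and $b_l=0$ for $l>n$. This sequence is convex, and $b_l=\frac{4n}{\pi(2l+1)}+O(1)$ for $l\le n$. Two summations by parts, as in the classical treatment of cosine series with convex coefficients, give
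\[
(-1)^j\mu_j=\frac{2\epsilon_j}n\Big(\frac{b_0}2+\sum_{l\ge1}b_l\cos\frac{lj\pi}n\Big)
=\frac{\epsilon_j}n\sum_{l\ge0}(b_l-2b_{l+1}+b_{l+2})\Big|\sum_{r=0}^le^{irj\pi/n}\Big|^2 .
\]
All the terms of the last sum are nonnegative, and the first one is $\frac{32n}{15\pi}+O(1)$. Hence, for large $n$,
\[
(-1)^j\mu_j\ge\frac14,\qquad\sum_j|\mu_j|=a_n\le Cn,\qquad\mu_0=\frac2\pi\log n+O(1).
\]

We now correct $\mu$ so that it acts on $W$ exactly as $dw$ does. For a grid measure $\sigma$ put $S=\sum_{k=0}^n|\int\cos k\theta\,d\sigma|$. By \eqref{dct}, $|\sigma_j|\le2S/n$ and $\sum_j|\sigma_j|\le2S$. If $\eta\le1/8$, property (b) gives
\[
\sum_{k=0}^n\Big|\int q_k\,d\sigma\Big|\ge(1-4\eta)S\ge S/2 .
\]
So the $q_k$ form a basis of $W$, and each linear form on $W$ is represented by exactly one grid measure. Let $\sigma$ represent $dw-\mu$. The latter measure annihilates $\cos k\theta$ for $0\le k\le n$ and has mass $O(n)$. So (b) gives $S\le C\eta n$, and $|\sigma_j|\le C\eta$. We fix $\eta$ so that $C\eta\le1/8$.

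Then $\mu+\sigma$ is the derivative of an exact control $u$, and its atoms have the signs $(-1)^j$. By (c), condition \eqref{cert} holds with $q=\cos n\theta$, so $u$ has least variation. The derivative of any other such control is carried by the same grid, so $u$ is unique. Finally
\[
\|u\|_\infty/m\ge\mu_0+\sigma_0\ge\frac2\pi\log n-C .
\]
This completes the proof of Theorem~\ref{th:main}.\hfill$\Box$

\section{An example with a long control time}
The range $\rho T\le c_0N$ is optimal up to the constant, and so is the bound (ii) for large $\rho T/N$. The example has one mode with negative damping, while all the other modes are strongly damped.

\begin{theorem}
There are absolute $c,C>0$ such that, for every $N$ and every $\Omega\ge CN$, some controllable system with $p=1$ and $\rho=\sqrt{1+\Omega^2}$ has $\mathcal R(1)\ge c\,\Omega$.
\end{theorem}
\begin{proof}
By Remark~\ref{rem:cascade}, we can give $A$ the eigenvalues $1\pm i\Omega$ and the eigenvalue $-\Omega$ with multiplicity $n-2$. On $[0,1]$ the function $e^{-t}\cos\Omega t\in W$ has a unique maximum, at $0$, and a unique minimum, at some $t_1\le\pi/\Omega$. An affine function of it satisfies \eqref{cert} for $u=\mathbf 1_{[0,t_1]}$. Any control of least variation with this datum jumps only at $0$ and $t_1$, so it equals $u$.

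Write $f\in V$ as $f_1+f_2$, where $f_1=e^{\Omega t}Q$ with $\deg Q\le n-3$, and $f_2=ae^{-t}\cos(\Omega t+b)$. The standard polynomial estimate $\max_{[0,1]}|Q|\le C^n\int_{3/4}^1|Q|$ gives
\[
\max_{[0,1/2]}|f_1|\le\delta\|f_1\|_{L^1},\qquad\delta=C^ne^{-\Omega/4},
\]
and $\delta$ is small when $\Omega/N$ is large. Next,
\[
\|f_2\|_\infty\le C\int_0^{1/2}|f_2|\le C\|f\|_{L^1}+C\delta\big(\|f\|_{L^1}+\|f_2\|_\infty\big).
\]
Hence $\|f_2\|_\infty\le C\|f\|_{L^1}$, and then $\max_{[0,1/2]}|f|\le C\|f\|_{L^1}$. By \eqref{m}, $m\le Ct_1\le C/\Omega$.
\end{proof}

\section{An example with two controls}
With several controls, the Euclidean norm used in \cite{DL} makes it cheap to move one actuator while another one jumps. Such small moves can accumulate.

\begin{theorem}
For every large $N$ there is a controllable system with $p=2$ and $\rho=0$ such that $\mathcal R(T)\ge cN^{1/3}$ for all $T>0$.
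\end{theorem}
\begin{proof}
Let $u_1$ drive a chain of $2N-2$ integrators (Remark~\ref{rem:cascade}), and let $u_2$ drive a separate free mass. Then $W=\mathcal P_{2N-2}\times\mathcal P_2$. Map the time interval affinely onto $[-1,1]$, and put $t=\cos\theta$ and $d=2N-4$. The function
\[
q=(\sin\theta\sin d\theta,\,-\cos\theta)
\]
belongs to $W$, and $|q|^2=1-\sin^2\theta\cos^2d\theta$. So $|q|=1$ exactly at $t=\pm1$ and at the $d$ points $\pm\sin\frac{(2j-1)\pi}{2d}$, $1\le j\le d/2$.

Let $J=\lfloor N^{2/3}\rfloor$. Give $u$ the jump $q(t)/\sqrt{1-t^2}$ at each of the $2J$ points with $j\le J$. These jumps add up to zero, and \eqref{cert} holds. The jumps of any control of least variation are multiples of $q$ at the $d+2$ contact points. The interior ones are determined by testing with $\mathcal P_{2N-2}\times\{0\}$, and then the two others by testing with $\{0\}\times\mathcal P_2$. So $u$ is unique.

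The jumps of $u_1$ are alternately $\pm1$, so $|u_1|\le1$. The function $u_2$ is even and nonnegative. Its maximum is $\sum_{j\le J}\tan\frac{(2j-1)\pi}{2d}$, which is of order $J^2/N$, that is, of order $N^{1/3}$. Its support has length $O(J/N)$, so its mean is $O(1)$. Replacing $u_2$ by its mean preserves its moments of orders $0$ and $1$, and hence the datum. Thus $m\le C$.
\end{proof}

\section{Conclusions}
The bang-bang shape observed in \cite{DL} has a precise explanation for short control times and generic initial states: a Chebyshev polynomial and its derivative solve the two dual problems at once. With one control and $\rho T\le c_0N$, the reduction of the variations costs a factor $\frac2\pi\log N+O(1)$ in amplitude for the worst datum. Up to the $O(1)$, this factor is the same for all systems.

We have not computed $c_0$ or $C$, and the proof gives a small $c_0$. Two questions remain open. The first is to locate the transition between the logarithmic and the linear regimes. The second is whether the logarithmic law holds for every $T$ when the spectrum is real.

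\appendix
\section{Appendix: construction of the change of time}
We prove Theorem~\ref{th:time}. Map $[0,T]$ affinely onto $[-1,1]$ and put $\nu=n+1$. Then $W$ is the real solution space of $\prod_{j=1}^\nu(\frac d{dt}-\lambda_j)q=0$. The family $(\lambda_j)$ is invariant under conjugation, and $|\lambda_j|\le\varepsilon\nu$, where $\varepsilon$ can be taken as small as we wish.

We choose a large absolute $h\ge5$, then $H$ large in terms of $h$ and $\eta$, and finally $\varepsilon$. The symbol $o(1)$ refers to $\varepsilon\to0$ with $h$ and $H$ fixed, uniformly in $n$ and in the $\lambda_j$. The functions concerned are holomorphic or harmonic, so their derivatives converge as well.

\subsection{A first angular variable}
By the intermediate value theorem there is a real $\omega=\nu(1+o(1))$ with $\sum_j(\omega^2+\lambda_j^2)^{-1/2}=1$. Put
\[
z(w)=\frac{2\omega w}{1-w^2},\qquad S(w)=\omega\,\frac{1+w^2}{1-w^2},\qquad
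\Psi(w)=e^{S(w)}\prod_{j=1}^\nu\frac{w-w_j}{1-w_jw},
\]
where $w_j=O(\varepsilon)$ is defined by $z(w_j)=\lambda_j$. Here $z$ is the usual conformal map of the unit disc onto a plane with two slits, $S^2=z^2+\omega^2$, and the product is a Blaschke product. A direct computation gives
\begin{equation}\label{tau}
\frac{\Psi'(w)}{\Psi(w)z'(w)}=\tau\Big(\frac{w+w^{-1}}2\Big),\qquad
\tau(\xi)=\frac1\xi\Big(1+\frac{\xi^2-1}\omega\sum_j\frac{1-w_j^2}{1+w_j^2-2w_j\xi}\Big).
\end{equation}
The choice of $\omega$ means that $\sum_j1/S(w_j)=1$, which removes the pole at $\xi=0$. The function $\tau$ is real on the real axis, $\tau(\pm1)=\pm1$, and $\tau(\xi)=\xi+o(1)$ on every fixed disc.

We link the variables $w$, $t$ and $\theta$ through a parameter $\sigma$:
\[
w=e^{i\sigma},\qquad t=\tau(\cos\sigma),\qquad\theta=\frac\omega\nu\int_0^\sigma\tau'(\cos s)\,ds .
\]
Then
\begin{equation}\label{legendre}
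e^{tz(w)}/\Psi(w)=e^{-i\nu\theta}.
\end{equation}
Indeed, $z=i\omega/\sin\sigma$, and $tz-S=i\omega(\tau(\cos\sigma)-\cos\sigma)/\sin\sigma$ is regular, periodic and zero at $\sigma=0$. So both sides equal $1$ at $\sigma=0$. By \eqref{tau}, both have the logarithmic derivative $z\,dt/d\sigma=-i\omega\tau'(\cos\sigma)$.

The Blaschke product winds $\nu$ times around $0$, so \eqref{legendre} shows that $\theta-\sigma$ is $2\pi$-periodic. It is also odd, real on the real axis, and $o(1)$ on every fixed strip. Hence $\cos\theta$ is a holomorphic function of $t$, equal to $t+o(1)$ on every fixed disc, and it maps $[-1,1]$ onto itself.

For $y\in\{h,H\}$, let $\Gamma_y$ be the closed curve described by $t$ when $\Ima\theta=y$. It is close to the ellipse with semi-axes $\cosh y$ and $\sinh y$. Each $t\in\Gamma_y$ corresponds to a point $w(t)$ with $|w(t)|=e^{-y}+o(1)$.

\subsection{Two saddle point estimates}
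For $t\in\Gamma_y$ put $\Phi_t(w)=\nu^{-1}\log|e^{tz(w)}/\Psi(w)|$. By \eqref{tau} and \eqref{legendre}, $w(t)$ is a critical point of $\Phi_t$, with value exactly $y$. For $\frac1{10}\le|\zeta|\le3y$ the definitions give
\begin{align*}
\Phi_t(\zeta w(t))&=y-\log|\zeta|+\Rea\frac{(\zeta-1)(1-\zeta w(t)^2)}{1-\zeta^2w(t)^2}+o(1)\\
&=y-\log|\zeta|+\Rea\zeta-1+r(\zeta).
\end{align*}
The remainder $r$ has $C^2$ norm $O(y^3e^{-2y})+o(1)$, and it vanishes with its gradient at $\zeta=1$. With our choice of parameters, $|r(\zeta)|\le|\zeta-1|^2/(20y)$.

For $t\in\Gamma_h$ and $|\zeta|=1$ we get $\Phi_t(\zeta w(t))\le h-\frac14|\zeta-1|^2$. Hence
\begin{equation}\label{circle}
\oint_{|w|=|w(t)|}\Big|\frac{e^{tz(w)}}{\Psi(w)}\Big|\frac{|dw|}{|w|}\le C\nu^{-1/2}e^{\nu h}.
\end{equation}

Now let $t_1\in\Gamma_H$. For $\frac1{10}\le s\le3H$ we have $s-1-\log s\ge(s-1)^2/(6H)$, and so
\[
\Phi_{t_1}(sw(t_1))\ge H+\tfrac12(s-1-\log s).
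\]
For $0\le s\le\frac1{10}$, each Blaschke factor has modulus at most $e^{-H}/10+o(1)$, and $\Rea(t_1z-S)\ge-1.1\,\nu$. So $\Phi_{t_1}(sw(t_1))\ge H+1$ there. On the segment from $0$ to $w_*=3Hw(t_1)$ we have $|dz|\le C\nu e^{-H}ds$. Hence
\begin{equation}\label{ray}
\int_0^{w_*}\big|\Psi(w)e^{-t_1z(w)}\big|\,|dz(w)|\le C\nu^{1/2}e^{-H}e^{-\nu H}.
\end{equation}
The constants in \eqref{circle} and \eqref{ray} do not depend on $H$.

\subsection{The space $W$ as a graph over the cosine polynomials}
For $w$ on this segment, consider Hermite's interpolation remainder
\[
R(t,w)=\frac{\Psi(w)}{2\pi i}\oint\frac{e^{tz(w')}}{\Psi(w')}\frac{dw'}{w'-w}.
\]
The contour is any circle centred at $0$ with radius between $e^{-h}/2$ and $2e^{-h}$. On it $|w'-w|\ge|w'|/2$. By the residue theorem, $t\mapsto e^{tz(w)}-R(t,w)$ belongs to the complexification of $W$. We insert this in the identity
\[
\frac1{t_1-t}=\int_0^{w_*}e^{tz(w)}e^{-t_1z(w)}\,dz(w)+\frac{e^{(t-t_1)z(w_*)}}{t_1-t}\qquad(t\in\Gamma_h,\ t_1\in\Gamma_H).
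\]
The number $t_1z(w_*)/(3H\nu)$ is close to $1$, and $|t/t_1|$ is small. So the last term is at most $Ce^{-H}e^{-\nu H}$ in modulus. By \eqref{circle} and \eqref{ray}, the function $t\mapsto1/(t_1-t)$ is, on $\Gamma_h$, within $Ce^{-H}e^{\nu(h-H)}$ of an element of the complexified space. This element depends continuously on $t_1$.

Apply Cauchy's formula on $\Gamma_H$ to $\cos k\theta$, regarded as a function of $t$. The curve has length $O(e^H)$, and $|\cos k\theta|\le e^{kH}$ on it. After symmetrization under conjugation we obtain $f_k\in W$ such that
\begin{equation}\label{fk}
|f_k-\cos k\theta|\le Ce^{kh}e^{-(\nu-k)(H-h)}\quad\text{on }\Gamma_h,\qquad0\le k\le n .
\end{equation}

Give $\sum a_k\cos k\theta$ the Hilbert norm $(\sum a_k^2e^{2kh})^{1/2}$, which is at most twice its maximum modulus on $\Gamma_h$. Let $\Pi$ be the projection onto the frequencies $k\le n$. By \eqref{fk}, the linear map $U:\cos k\theta\mapsto f_k$ differs from the identity by $O(e^{h-H})$ in Hilbert--Schmidt norm. Since $\dim W=n+1$, the space $W$ is the graph of $G=(I-\Pi)U(\Pi U)^{-1}$. Given $\delta\in\,]0,1[$, we choose $H$ so that $\|G\|\le\delta$. Then
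\begin{equation}\label{graph}
G\cos k\theta=\sum_{j>n}g_{jk}\cos j\theta,\qquad|g_{jk}|\le\delta e^{-h(j-k)}\qquad(0\le k\le n).
\end{equation}

\subsection{The final correction}
We work in the Banach algebra of real periodic functions with the norm $\|f\|=\sum_k|\hat f_k|e^{4|k|}$. On even functions, $\mathcal L=I-\Pi-G\Pi$ is the projection onto the frequencies $j>n$ with kernel $W$. By \eqref{graph}, $\|\mathcal L\cos k\theta\|\le\delta e^{4k}$ for $k\le n$. In particular $\|\mathcal L\|=1$.

For $\psi=\sum_{k\ge1}\psi_k\sin k\theta$ we have $\cos(n\theta+\psi)=\cos n\theta+\mathcal J\psi+\mathcal N(\psi)$, where
\begin{align*}
\mathcal J\psi&=\tfrac12\sum_k\psi_k\cos(n+k)\theta,\\
\mathcal N(\psi)&=-\tfrac12\sum_k\psi_k\cos(n-k)\theta+(\cos\psi-1)\cos n\theta-(\sin\psi-\psi)\sin n\theta .
\end{align*}
The map $\mathcal J$ is a bijection from the odd functions onto the range of $\mathcal L$, and it multiplies norms by $e^{4n}/2$. Since $|n-k|\le n+k-2$, the Lipschitz constant of $\mathcal N$ on the ball $\|\psi\|\le4\delta$ is at most $e^{4n}(e^{-8}+C\delta)$. For small $\delta$, the map
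\[
\psi\mapsto-\mathcal J^{-1}\mathcal L\big(\cos n\theta+\mathcal N(\psi)\big)
\]
is therefore $\frac12$-Lipschitz on this ball, and its value at $0$ has norm at most $2\delta$. Its fixed point satisfies $\mathcal L\cos(n\theta+\psi)=0$.

Set $\vartheta=\theta+\psi(\theta)/n$. This is an odd change of variable which preserves $[0,\pi]$, and (c) holds for $\vartheta$. Both $\psi$ and $\psi'$ are $O(\delta)$ for $|\Ima\theta|\le3$. So the inverse map is holomorphic for $|\Ima\vartheta|\le2$, with values in $|\Ima\theta|\le2+1/n$.

Let $q\in W$ with $\|q\|_\infty\le1$. Its cosine coefficients in $\theta$ are bounded by $2$, and by $Ce^{-h(j-n)}$ for $j>n$ because of \eqref{graph}. Hence $|q|\le Ce^{2n}$ for $|\Ima\theta|\le2+1/n$. Shifting the contour in the Fourier integrals in $\vartheta$ gives (a).

For $0\le k\le n$ we have $\|\cos k\vartheta-\cos k\theta\|\le C\delta e^{4k}$. Therefore
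\[
\|\mathcal L\cos k\vartheta\|_\infty\le e^{-4n}\|\mathcal L\cos k\vartheta\|\le C\delta e^{-4(n-k)} .
\]
This gives (b) with $q_k=(I-\mathcal L)\cos k\vartheta$, once $C\delta\le\eta$. Finally, replacing $\vartheta$ by $\pi-\vartheta$ makes the change of time increasing and preserves (a)--(c).\hfill$\Box$

\end{document}
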